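# On Generalization with Frozen Features under Standard Width Scaling: A Task with Infinitely Many Learning Rate Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

Haas et al. (2025) showed that cross-entropy loss lets networks of width $n$ in standard parameterization train at learning rates $n^{-\alpha}$ with $1/2\le\alpha<1$, although their logits diverge. Features move only at $\alpha=1/2$, which suggests that the exponents in $(1/2,1)$ form a single kernel phase. We construct a task on which they form infinitely many phases.

The task is to predict a rank-one $d\times d$ sign matrix from sampled entries, using an MLP with at least three layers. Width tends to infinity at fixed $d$ and a fixed number of steps. Let $\alpha_k=k/(2k-1)$. For smooth increasing activations with bounded derivatives, we prove that every $\alpha>\alpha_{k+1}$ requires $\Omega(d^{2\alpha_k})$ samples, for any batch size and number of epochs. If the activation is also odd, like tanh, and $\alpha_{k+1}<\alpha<\alpha_k$, then one-pass SGD attains this bound, and we determine its learning curve as $d\to\infty$. The sample complexity thus falls through $d^2,d^{4/3},d^{6/5},\dots$ as $\alpha$ passes $2/3,3/5,\dots$, and its exponent tends to the optimal value $1$. In all of these phases the features and the normalized tangent kernel are frozen, and the linearized network needs $\Omega(d^2)$ samples.

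## 1 Introduction

Infinite-width theory usually sorts training regimes by whether features move. When logits stay bounded, the dichotomy of Yang and Hu (2021) justifies this: a stable, nontrivial parameterization either learns features or performs kernel gradient descent.

Haas et al. (2025) studied a regime outside this classification. In *standard parameterization* (SP) with cross-entropy (CE) loss, SGD tolerates learning rates $\eta n^{-\alpha}$ for all $\alpha\ge1/2$. In their *controlled divergence regime* $1/2\le\alpha<1$, logits grow like $n^{1-\alpha}$ and hidden features move by $n^{1/2-\alpha}$. They propose feature learning at $\alpha=1/2$ as a partial explanation for the success of large learning rates. Feature movement vanishes at every other exponent in the regime, so we ask:

> *How much can a wide network in SP learn at a given exponent $\alpha>1/2$? Is it limited to what its tangent kernel can learn?*

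We answer these questions for a classification problem with $d$ inputs and $d$ outputs. Our contributions are as follows.

**(a) A lower bound at every exponent above $1/2$.** For smooth increasing activations, a label can influence a prediction in the infinite-width limit only through a chain of at most $1/(2\alpha-1)$ training examples. This gives a sample complexity lower bound that batching and replay cannot avoid (Theorem 1).

**(b) Matching learning curves.** For odd activations and every depth of at least three, one-pass SGD attains the bound between consecutive critical exponents $1,\frac23,\frac35,\frac47,\dots$ (Theorem 2).

**(c) Generalization beyond the tangent kernel with frozen features.** In these phases the activations and the normalized tangent kernel do not move (Proposition 3). Below $\alpha=2/3$ the network still needs polynomially fewer samples than its linearization.

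Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Background: Standard parameterization and a rank-one task

**Setting and notation.** Fix $L\ge2$. The $(L+1)$-layer MLP of width $n$ is
$$x^0=\xi,\qquad h^l=W^lx^{l-1},\qquad x^l=\phi(h^l)\quad(1\le l\le L),\qquad f=W^{L+1}x^L .$$
The weights $\theta=(W^1,\dots,W^{L+1})$ start with independent $N(0,c_\phi/\texttt{fan\_in})$ entries. All layers are trained with one learning rate.

We call $\phi$ *regular* if it is smooth, $\phi'>0$, and each derivative of order at least one is bounded. Examples are tanh, erf, the identity, softplus and the $\sigma$-gelu used by Haas et al. The first three are odd.

On $\mathbb R^n$ we write $\langle u,v\rangle=u^\top v/n$, and $\|\cdot\|$ for the associated RMS norm. We write $X_n=\tilde O(b_n)$ if $X_n/(n^\delta b_n)\to0$ in probability for every $\delta>0$. Limits in $n$ keep the data and the number of steps fixed.

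**The task.** Input and output dimension both equal $d$. The inputs are $\xi_i=\sqrt d\,\mathbf e_i$ for $i\in[d]$, where $\mathbf e_i$ is the $i$-th standard basis vector. An example is a uniformly random pair $e=(c,i)$ of an output and an input. Its label is $y_e=b_cb_i'$, for unknown $b,b'\in\{\pm1\}^d$. Its score and loss are
$$z_e=\tfrac12\big(f_c(\xi_i)-f_c(-\xi_i)\big),\qquad \log\big(1+\exp(-y_ez_e)\big).$$
This is the CE loss for choosing between $\xi_i$ and $-\xi_i$. For odd $\phi$ we have $z_e=f_c(\xi_i)$, and the problem is ordinary multi-task binary classification with one output per task.

The test error after $T$ steps is $\mathrm{Err}_n=\mathbb P(y_ez_e(\theta_T)\le0)$. The probability is over the initialization, the sample and a fresh pair $e$. The *sample graph* is the bipartite graph on outputs and inputs whose edges are the sampled pairs.

**Critical exponents.** For $k\ge1$, put
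$$\alpha_k=\frac{k}{2k-1},\qquad D=2k-1,\qquad\text{so that}\quad 2\alpha_k=1+\frac1D .$$

## 3 The learning rate exponent limits how far a label can propagate

We begin with the intuition. One step changes hidden features by order $\varepsilon=\eta n^{1/2-\alpha}$. Suppose that SGD sees $(c',j)$, then $(c,j)$, then $(c',i)$. The first step correlates readout $c'$ with the features of input $j$. The next two steps pass this correlation on to readout $c$ and to the features of input $i$. The resulting correlation has size $\varepsilon^3$ and sign $y_{c'j}\,y_{cj}\,y_{c'i}=y_{ci}$.

In SP, a score is $\sqrt n$ times such a correlation, while its initial value is of order one. A path of length $D$ should therefore decide the prediction when $\sqrt n\,\varepsilon^D\to\infty$, that is, when $\alpha<\alpha_k$. Our first theorem shows that paths too long for this condition have no effect.

**Theorem 1 (Lower bound).** *Let $\phi$ be regular, $k\ge1$ and $\alpha>\alpha_{k+1}$. Draw $m$ independent examples and run any fixed number $T$ of steps*
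$$\theta_{t+1}=\theta_t+\sum_{e\text{ sampled}}\beta_{t,e}\nabla z_e(\theta_t),\qquad|\beta_{t,e}|\le Cn^{-\alpha}.$$
*Here $C$ is a constant, and the coefficients may depend arbitrarily on the data and the weights.*

*(a) If the ends of $e$ are at distance greater than $D$ in the sample graph, then $z_e(\theta_T)-z_e(\theta_0)\to0$ in probability.*

*(b) The test error satisfies*
$$\liminf_{n\to\infty}\mathrm{Err}_n\ \ge\ \frac12-\frac12\sum_{j=1,3,\dots,D}\frac{m^j}{d^{j+1}} .$$
*In particular, this bound tends to $1/2$ if $d\to\infty$ and $m=o(d^{2\alpha_k})$.*

The theorem covers minibatches, multiple epochs, adaptive data orders, schedules of size $O(n^{-\alpha})$, and every loss with bounded derivative in the score.

## 4 One-pass SGD attains the bound while features stay frozen

A matching upper bound must deal with two issues. First, in a deep nonlinear network a path could contribute with the wrong sign. We prove that this does not happen for odd activations. Second, CE loss stops updating on pairs that it already predicts with a diverging margin. The examples that contribute therefore form a random greedy subgraph of the sample graph.

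**Theorem 2 (Learning curves).** *Let $\phi$ be regular and odd, $\eta,\tau>0$, $k\ge1$ and $\alpha_{k+1}<\alpha<\alpha_k$. Run one-pass SGD with batch size one, CE loss and learning rate $\eta n^{-\alpha}$ on $T=\lfloor\tau d^{2\alpha_k}\rfloor$ independent examples. Then*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\Big|\mathrm{Err}_n-\tfrac12q(\tau)\Big|=0 .$$
*For $k=1$, $q(\tau)=\exp(-\tau)$. For $k\ge2$, $q=A'$, where*
$$A'(\tau)=\exp\big(-\rho A(\tau)^D\big),\qquad A(0)=0.\tag{1}$$
*The constant $\rho\in[2^{D-1}/D!,\,1]$ depends only on $D$, $L$, $\phi$ and $c_\phi$. For $L=2$ it equals $2^{D-1}/D!$. In all cases $q$ decreases from $1$ to $0$.*

For example, a three-layer tanh network with $3/5<\alpha<2/3$ learns on the scale $d^{4/3}$, with $A'=\exp(-\frac23A^3)$.

**Proposition 3 (Frozen features and kernel).** *Let $\phi$ be regular and $\alpha>1/2$. Run a fixed number $T$ of steps of one-pass SGD with batch size one, CE loss and learning rate $\eta n^{-\alpha}$.*

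*(a) All activations on the inputs $\pm\xi_i$ change by $\tilde O(n^{1/2-\alpha})$ in RMS norm. The entries $n^{-1}\nabla z_e\cdot\nabla z_{e'}$ of the normalized tangent kernel also change by $\tilde O(n^{1/2-\alpha})$.*

*(b) If the network is replaced by its linearization at $\theta_0$ and trained in the same way, then $\liminf_n\mathrm{Err}_n\ge\frac12-\frac{T}{2d^2}$.*

## 5 Consequences for the controlled divergence regime

**The regime contains infinitely many phases.** For regular odd activations, Theorems 1 and 2 determine the number of samples needed to reach any fixed error in $(0,1/2)$.

| Exponent $\alpha$ | $(\frac23,1)$ | $(\frac35,\frac23)$ | $(\frac47,\frac35)$ | $(\alpha_{k+1},\alpha_k)$ |
|---|---|---|---|---|
| Network | $\Theta(d^2)$ | $\Theta(d^{4/3})$ | $\Theta(d^{6/5})$ | $\Theta(d^{2\alpha_k})$ |
| Linearization | $\Omega(d^2)$ | $\Omega(d^2)$ | $\Omega(d^2)$ | $\Omega(d^2)$ |

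Take $k\ge2$ and $T=\lfloor\tau d^{2\alpha_k}\rfloor$, with $\tau$ large and then $d$ large. The infinite-width error is close to $0$ for $\alpha$ just below $\alpha_k$, and close to chance or worse for every $\alpha>\alpha_k$. No finite partition of the exponents can therefore describe all infinite-width predictions.

**Vanishing feature learning does not imply kernel predictions.** Haas et al. obtain their limit from the rescaled logits $n^{\alpha-1}f$. On unseen pairs of our task, the rescaled scores tend to zero. The prediction is then decided by smaller terms, which can still diverge.

Every learner needs $\Omega(d)$ samples, since for random $b$ an output that was never sampled is unpredictable. As $2\alpha_k\to1$, networks with frozen features come within a factor $d^\delta$ of the best possible sample complexity, for any $\delta>0$.

**Above $2/3$ the kernel equation is accurate on all data.** Consider any regular $\phi$, any fixed training sequence $(\xi_t,y_t)$, softmax CE loss and $\alpha>1/2$. Let $\chi_t$ be the loss derivative in the logits and $K$ the limiting normalized tangent kernel. Appendix B.3 shows that
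$$f_T(\xi)=f_0(\xi)-\eta n^{1-\alpha}\sum_{t<T}K(\xi,\xi_t)\chi_t+\tilde O\big(n^{1/2-\alpha}+n^{2-3\alpha}\big).\tag{2}$$
The additive error vanishes for $\alpha>2/3$, even when the logits diverge. Our example shows that the threshold $2/3$ cannot be lowered for this class of networks in general.

## 6 Discussion and future work

**Scope.** The matching upper bound needs an odd activation and a noncritical exponent. For $\sigma$-gelu, and at $\alpha=\alpha_k$, we prove only the lower bound. We do not treat ReLU or $\alpha=1/2$. The task has noiseless labels, orthogonal inputs and a loss that reads one output at a time. The last two properties make the kernel term vanish on unseen pairs, and we do not claim the same phases for generic data.

**Finite width.** We send $n\to\infty$ before $d\to\infty$ and give no explicit width requirement. The decisive term grows slowly near a critical exponent, so we expect the steps to be rounded at practical widths. It would be useful to find the sample complexity when $d$ grows as a power of $n$.

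## Appendix A: Detailed related work

**Infinite-width regimes.** The controlled divergence regime and its logit and feature exponents are due to Haas et al. (2025). Our task is modeled on the word embedding problem that Yang and Hu (2021) used to distinguish kernel limits from feature learning. Tyurin (2025) studies how the logistic loss produces perceptron-like updates at large step sizes.

**Expansions beyond the tangent kernel.** Dyer and Gur-Ari (2020) and Huang and Yau (2020) developed expansions in iterated gradient contractions. There the higher terms are corrections that vanish with width, and (2) is the estimate their scaling suggests. We use the same kind of expansion, and determine the signs of the terms that survive under logit divergence. Bai and Lee (2020) and Nichani et al. (2022) obtain statistical gains from higher Taylor terms by adding randomization or regularizers. Our gains come from unmodified SGD.

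**Sequences of step size thresholds.** The closest precedent is Moniri et al. (2024), with later work in arXiv:2612.15423. They find infinitely many step size thresholds at which one gradient step in a two-layer network adds a polynomial spike to the feature matrix. Moniri et al. then refit the readout by ridge regression, with sample size proportional to dimension and width. In our setting all layers of a deep network are trained together, and each threshold changes the sample complexity exponent.

**Random graphs.** The scale $d^{1+1/D}$ is the classical one for joining vertices by paths of length $D$ (Bollobás, 1981). Borgs et al. (2017) design matrix estimators from such paths. Our analysis of the greedy subgraph follows the branching process idea of Spencer (1995), and (1) resembles the density of open pairs in the $H$-free process (Bohman and Keevash, 2010).

## Appendix B: Proofs

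### B.1 The Master Theorem

A *tensor program* starts from finitely many independent vectors in $\mathbb R^n$ with i.i.d. centered Gaussian entries, and independent matrices with i.i.d. $N(0,c_\phi/n)$ entries. It applies a fixed finite number of the following operations:

- multiplication by one of the matrices or its transpose;
- a pseudo-Lipschitz coordinatewise function of earlier vectors and scalars;
- averaging the coordinates of a vector.

**Master Theorem** (Yang and Littwin, 2023, Theorem 2.6.10). *Every scalar of a tensor program equals a deterministic constant up to an error $\tilde O(n^{-1/2})$.*

The constants are computed by attaching a random variable $Z^v$ to each vector $v$ (Yang, 2020, Box 1 and Theorem 2.10). Coordinatewise functions act on these variables, and averages become expectations. For a matrix product,
$$Z^{Wv}=\hat Z^{Wv}+c_\phi\sum_wZ^w\,\mathbb E\frac{\partial Z^v}{\partial\hat Z^{W^\top w}},\qquad\operatorname{Cov}(\hat Z^{Wv},\hat Z^{Wv'})=c_\phi\,\mathbb E Z^vZ^{v'} .\tag{3}$$
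The sum runs over earlier products $W^\top w$, and the same rule holds with $W$ and $W^\top$ exchanged. The variables $\hat Z$ are jointly centered Gaussian. Families belonging to different matrices, with $W$ and $W^\top$ counted as different, are independent of each other and of the initial vectors.

All empirical moments of a program vector converge. Its largest coordinate is therefore $\tilde O(1)$.

### B.2 An expansion to all orders

Put $F_e=n^{-1/2}z_e$. For an array $s=(s_{t,e})_{t<T}$ of real numbers, consider
$$\theta_{t+1}=\theta_t+\sum_es_{t,e}\nabla F_e(\theta_t).\tag{4}$$
The next lemma is uniform in $s$, so it applies when $s$ is chosen adaptively. It holds for any finite family of scores $z_e$ that are fixed linear combinations of logits at fixed inputs.

**Lemma 4 (Expansion).** *Let $\phi$ be regular, $\alpha>1/2$ and $\varepsilon=Cn^{1/2-\alpha}$. There are deterministic numbers $\kappa_{\nu,e}$, indexed by monomials $s^\nu$, such that for every $M\ge0$, uniformly over $\max_{t,e}|s_{t,e}|\le\varepsilon$,*
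$$z_e(\theta_T)=z_e(\theta_0)+\sqrt n\sum_{1\le|\nu|\le M}\kappa_{\nu,e}\,s^\nu+\tilde O\big(\varepsilon+\sqrt n\,\varepsilon^{M+1}\big).$$
*The number $\kappa_{\nu,e}$ is the limit of the Taylor coefficient of $s^\nu$ in $F_e(\theta_T)$ when $W^1$ is held fixed.*

*Proof.* Let $a_c$ be $\sqrt n$ times row $c$ of $W^{L+1}$, so that $n^{-1/2}f_c=\langle a_c,x^L\rangle$. Define the backward vectors
$$\delta^L=\phi'(h^L)\odot a_c,\qquad\delta^l=\phi'(h^l)\odot(W^{l+1})^\top\delta^{l+1}.$$
Adding $s\nabla(n^{-1/2}f_c)$ to the weights adds $sx^L$ to $a_c$, and adds $\frac sn\delta^l(x^{l-1})^\top$ to $W^l$ for $l\le L$.

Write each hidden matrix as its initial value plus these rank-one updates. Apart from the updates of $W^1$, the run then consists of finitely many operations of the following kinds:

- multiplication by $W_0^l$ or its transpose, for $2\le l\le L$;
- sums, inner products, and multiplication by an earlier scalar or an entry of $s$;
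- the maps $u\mapsto\phi(u)$ and $(u,v)\mapsto\phi'(u)\odot v$.

Let $w(s)$ be any vector or scalar in this computation. Let $\bar w(s)$ be the degree-$M$ Taylor polynomial at $s=0$ of the same quantity with $W^1$ held fixed. By the chain rule, the coefficients of $\bar w$ are computed by a tensor program. Its coordinatewise functions are polynomials in their arguments and in $\phi$ and its derivatives, so they are pseudo-Lipschitz. All coordinates of all coefficients are therefore uniformly $\tilde O(1)$.

We show by induction over the operations that
$$\sup_s\|w(s)-\bar w(s)\|=\tilde O(\varepsilon^{M+1}+\varepsilon/n),\tag{5}$$
using the absolute value for scalars.

A first-layer preactivation $h^1_t(\xi)$ differs from $h^1_0(\xi)$ by finitely many terms $\frac sn(\xi'^\top\xi)\delta^1$. Here $\delta^1$ is an earlier vector, so these terms are $\tilde O(\varepsilon/n)$. Sums preserve (5). So does multiplication by $W_0^l$ or its transpose, since their operator norms are bounded in probability.

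Let $w=\Psi(u,v)$ be any other operation. The function $\Psi(\bar u,\bar v)$ has Taylor polynomial $\bar w$, and its derivatives of order $M+1$ in $s$ are uniformly $\tilde O(1)$ in every coordinate. It thus differs from $\bar w$ by $\tilde O(\varepsilon^{M+1})$. Moreover,
$$\|\Psi(u,v)-\Psi(\bar u,\bar v)\|\le\tilde O(1)\big(\|u-\bar u\|+\|v-\bar v\|\big).$$
For inner products and scalar multiples this follows from Cauchy–Schwarz, and for $\phi$ from Lipschitz continuity. In the remaining case it follows from
$$\|\phi'(u)\odot v-\phi'(\bar u)\odot\bar v\|\le\|\phi'\|_\infty\|v-\bar v\|+\|\phi''\|_\infty\|\bar v\|_\infty\|u-\bar u\| .$$
This proves (5).

Now take $w=F_e(\theta_T)$. The constant coefficient of $\bar w$ is exactly $F_e(\theta_0)$. By the Master Theorem, the other coefficients are $\kappa_{\nu,e}+\tilde O(n^{-1/2})$. Multiplying by $\sqrt n$ gives the claim. ∎

We return to the task of Section 2. A monomial $s^\nu$ defines a multigraph with $\sum_t\nu_{t,e'}$ copies of each pair $e'$.

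**Lemma 5 (Parity).** *If $\kappa_{\nu,e}\ne0$, then the vertices of odd degree in this multigraph are exactly the two ends of $e$. In particular, $|\nu|$ is odd and the multigraph contains a path joining the ends of $e$.*

*Proof.* For an output vertex $w$, let $R_w$ negate the corresponding row of $W^{L+1}$. For an input vertex $w$, let it negate the corresponding column of $W^1$. The map $R_w$ is orthogonal and preserves the law of $\theta_0$. It negates $F_{e'}$ if $w\in e'$ and fixes $F_{e'}$ otherwise.

Start (4) from $R_w\theta_0$ and negate $s_{t,e'}$ for all $e'\ni w$. The resulting run is $R_w\theta_t$, and this remains true when $W^1$ is held fixed. Since the limits are deterministic,
$$\kappa_{\nu,e}=(-1)^{\deg_\nu(w)+\mathbf 1[w\in e]}\,\kappa_{\nu,e}.$$
This proves the first claim. Summing degrees over the outputs shows that $|\nu|$ is odd. Every connected component has an even number of odd-degree vertices, so the ends of $e$ lie in the same component. ∎

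### B.3 Proofs of Theorem 1, Proposition 3 and (2)

Given the hidden layers, $z_{(c,i)}(\theta_0)$ is a centered Gaussian with variance $\frac{c_\phi}4\|x^L(\xi_i)-x^L(-\xi_i)\|^2$. Since $\phi$ is injective, (3) and induction over the layers show that this variance has a positive limit. Thus $z_e(\theta_0)$ converges to a nondegenerate centered Gaussian. A score whose change tends to zero therefore has limiting error $1/2$.

*Proof of Theorem 1.* The updates have the form (4) with $s_{t,e}=\sqrt n\,\beta_{t,e}$. Apply Lemma 4 with $M=D+1$. Since $(D+2)(2\alpha-1)>1$, the remainder tends to zero.

Paths from an output to an input have odd length, so a distance greater than $D$ is at least $D+2$. By Lemma 5, every term of the expansion supported on sampled pairs then vanishes. This proves (a).

At most $d^{j-1}$ paths of length $j$ join the ends of $e$ in the complete bipartite graph. Each lies in the sample graph with probability at most $(m/d^2)^j$. A union bound gives (b). ∎

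*Proof of Proposition 3.* By (5) with $M=0$, all forward and backward vectors change by $\tilde O(\varepsilon)$. The normalized kernel is a polynomial in their inner products with bounded coefficients, which gives (a).

For $e\ne e'$, Lemma 5 in degree one and the Master Theorem give $\nabla F_e\cdot\nabla F_{e'}=\tilde O(n^{-1/2})$ at $\theta_0$. The first layer contributes only $\tilde O(1/n)$ to this product. The linearized score of an unsampled pair thus changes by $\tilde O(\varepsilon)$. A fresh pair is unsampled with probability at least $1-T/d^2$, which gives (b). ∎

*Proof of (2).* Take the individual logits as scores, so that the step coefficients are $-\eta n^{1/2-\alpha}\chi_t$ with $\chi_t$ bounded. Negating all of $W^{L+1}$ and all of $s$, as in Lemma 5, shows that the limiting coefficients of even degree vanish. The coefficients of degree one are the entries of $K$. Now apply Lemma 4 with $M=2$. ∎

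### B.4 Paths contribute with the correct sign

From now on $\phi$ is odd, so $F_{(c,i)}=\langle a_c,x^L(\xi_i)\rangle$.

Consider a path of length $D$ from $c$ to $i$ whose edges carry distinct times. Its *pattern* is the permutation $\pi$ giving the relative order of these times along the path. Let $\kappa_\pi$ be the coefficient $\kappa_{\nu,(c,i)}$ of the corresponding monomial. Steps with zero coefficients can be deleted and vertices can be relabeled. Hence $\kappa_\pi$ depends only on $\pi$, $L$, $\phi$ and $c_\phi$.

A pattern is a *valley* if the times first decrease and then increase, where either part may be empty. There are $2^{D-1}$ valleys.

**Lemma 6 (Positivity).** *For every pattern, $\kappa_\pi\ge0$. For every valley, $\kappa_\pi>0$. If $L=2$, then $\kappa_\pi=0$ for all other patterns.*

*Proof.* **Step 1: Expansion over trees.** Number the edges of the path $1,\dots,D$ by time, and give $(c,i)$ the number $D+1$. These pairs form a cycle, each of whose vertices lies in exactly two of them. Call their normalized scores $F_1,\dots,F_{D+1}$ the *factors*.

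Let $\partial_tG=\nabla F_t\cdot\nabla G$, with gradients taken in $W^2,\dots,W^{L+1}$. Expanding the steps from last to first gives
$$\kappa_\pi=\lim_{n\to\infty}\partial_1\cdots\partial_DF_{D+1}(\theta_0).$$
By the product rule, this derivative is a finite sum. To specify a summand, link each factor $t\le D$ to one later factor, and assign each link a layer in $\{2,\dots,L+1\}$. The links form a tree. Each factor is differentiated once for each of its links, and the two derivatives belonging to a link are contracted.

**Step 2: Pieces and clusters.** We contract a link in layer $l\le L$ by summing over the directions $U=uv^\top/n$, where $u$ and $v$ run through an orthonormal basis for $\langle\cdot,\cdot\rangle$. In layer $L+1$ we use $U=uv^\top/\sqrt n$, with $u$ in the standard basis of $\mathbb R^d$. Set $h^{L+1}=n^{-1/2}f$. In both cases, moving the weights by $\omega U$ adds $\omega u\langle v,x^{l-1}\rangle$ to $h^l$.

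Suppose that a factor is differentiated in directions $U_1,\dots,U_p$, in layers $l_1,\dots,l_p$. Shift each $h^{l_j}$ by $\zeta_ju_j$. Let $Q_0(\zeta)$ be the resulting value of the factor, and $Q_j(\zeta)$ that of $\langle v_j,x^{l_j-1}\rangle$. The weight perturbation $\sum_j\omega_jU_j$ produces the shifts that solve $\zeta_j=\omega_jQ_j(\zeta)$.

Substitute this equation repeatedly into $Q_0$ and extract the coefficient of $\omega_1\cdots\omega_p$. The mixed derivative becomes a sum, over trees on $\{0,\dots,p\}$ rooted at $0$, of products of $p+1$ *pieces*. Piece $j$ is the mixed derivative of $Q_j$ at zero in the variables indexed by the children of $j$. The vector $v_j$ occurs in piece $j$, and $u_j$ occurs in its parent.

A link thus creates two joins between pieces, one by summing over $u$ and one by summing over $v$. Each term is a product over the connected *clusters* of joined pieces. We claim:

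1. Each cluster is a tree and contains at most one piece of each factor.
2. Two factors have at most two clusters in common.

To see this, attach the factors one at a time along the tree of links. Two distinct pieces of the new factor are each joined to one existing piece, and its other pieces start new clusters. No cycle is formed and no clusters merge, which proves both claims.

A piece containing a vector $u\in\mathbb R^d$ is either zero or a root equal to $u_c$. Its cluster is therefore zero or $\mathbf 1[c=c']$, for the outputs $c,c'$ of the two linked factors. Every other cluster can be evaluated from its leaves inward by matrix products, coordinatewise products and one final inner product. It is a tensor program scalar, so it has a deterministic limit.

**Step 3: Only first derivatives of $\phi$ survive.** Negate column $j$ of $W^1_0$. Since $\phi$ is odd, a piece with $r$ children in a factor with input $j$ is multiplied by $(-1)^{r+1}$. All other pieces are unchanged. Call a piece *odd* if $r$ is even.

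Consider a term with nonzero limit. By this symmetry, each odd piece must share its cluster with an odd piece of the one other factor that has the same input. By claims 1 and 2, each factor then has at most two odd pieces.

A rooted tree with a vertex of exactly two children has at least three odd pieces: that vertex and two leaves. A vertex with more children forces at least three leaves. So no piece has more than one child.

The only odd piece of a factor with input $j$ is now its leaf $\langle v,x^l(\xi_j)\rangle$. Its other pieces are first derivatives, and depend on the input only through the *gates* $\Gamma_j^l=\operatorname{diag}\phi'(h^l(\xi_j))$.

Every cluster is a chain whose ends are roots or leaves. If one end is a leaf with input $j$, the other end is the second leaf with input $j$. By claim 1, that chain contains no gate of input $j$. The possible clusters are therefore
$$\mathbf 1[c=c'],\qquad\langle a_c,Ba_{c'}\rangle,\qquad\langle x^l(\xi_j),Bx^{l'}(\xi_j)\rangle .\tag{6}$$
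Here $B$ is a product of initial hidden matrices, their transposes and gates. In the third case, none of its gates belongs to input $j$.

**Step 4: The clusters have nonnegative limits.** Consider the third expression in (6). Compute all forward passes first, and then apply the matrices in $B$ one at a time. By (3) and oddness, the variables $H_{j'}^l=Z^{h^l(\xi_{j'})}$ are independent centered Gaussians.

Call the $H^l_{j'}$ with $j'\ne j$ *gate variables*. Call the $\phi(H_j^l)$, and the variables $\hat Z$ created while applying $B$, *basic*. We maintain two properties.

- Each vector obtained so far has $Z=\sum_r\gamma_rV_r$. Each $V_r$ is basic, and each $\gamma_r\ge0$ is a smooth function of the gate variables that is bounded with bounded derivatives.
- The $H_j^l$ and the created variables $\hat Z$ have nonnegative covariances, and are independent of the gate variables.

Under these properties, basic variables are centered. They also have nonnegative covariances, because Gaussian integration by parts gives
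$$\mathbb E[\hat Z\phi(H_j^l)]=\operatorname{Cov}(\hat Z,H_j^l)\,\mathbb E\phi'(H_j^l)\ge0.$$
Hence two variables of the form $\sum_r\gamma_rV_r$ have nonnegative expected product. Each such variable is uncorrelated with every function of the gate variables.

Multiplication by a gate preserves both properties, since $\phi'>0$. For multiplication by a matrix, the covariance rule in (3) and the preceding paragraph preserve the second property. For the first property we examine the coefficients of the sum in (3).

- A derivative in a created $\hat Z$ gives a sum of terms $\mathbb E\gamma_r\ge0$.
- A derivative in $H_j^l$ gives a sum of terms $\mathbb E\gamma_r\,\mathbb E\phi'(H_j^l)\ge0$.
- A derivative in a gate variable gives a sum of terms $\mathbb E[\partial\gamma_r]\,\mathbb EV_r=0$.

The sum in (3) is thus a nonnegative combination of earlier vectors of the chain and of activations of input $j$. The first property is preserved, and the cluster has a nonnegative limit.

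For $\langle a_c,Ba_{c'}\rangle$, the same argument applies with all $H^l_{j'}$ as gate variables and with $Z^{a_c},Z^{a_{c'}}$ as the initial basic variables. So every term has a nonnegative limit, and $\kappa_\pi\ge0$.

**Step 5: Valleys.** A pattern is a valley exactly when every factor $t\le D$ has a later neighbor on the cycle. In that case, link each $t$ to such a neighbor. These links use all but one vertex of the cycle. Assign layer $L+1$ to a link at an output and layer $L$ to a link at an input. One resulting term is
$$\prod_j\|x^{L-1}(\xi_j)\|^2\cdot\Big\langle w,\prod_j(\Gamma_j^L)^2\,w\Big\rangle ,$$
where $j$ runs over the inputs used. Here $w=a_{c'}$ if the unused vertex is an output $c'$, and $w=x^L(\xi_{i'})$ if it is an input $i'$. This term has a positive limit, so $\kappa_\pi>0$.

Finally, let $L=2$. A link in layer $3$ produces a cluster $\mathbf 1[c=c']$. A link in layer $2$ produces a cluster $\langle x^1(\xi_j),x^1(\xi_{j'})\rangle$, which tends to zero unless $j=j'$. In a term with nonzero limit, all links therefore join neighbors on the cycle, and the pattern is a valley. ∎

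### B.5 Proof of Theorem 2

**Reduction to a graph process.** The maps $R_w$ from Lemma 5 transform any labels $b_cb_i'$ into the labels $+1$ without changing the error. So assume that all labels are $+1$.

Fix $d$ and the sampled pairs $e_0,e_1,\dots$. SGD has the form (4), with
$$s_{t,e_t}=\varepsilon g_t,\qquad\varepsilon=\eta n^{1/2-\alpha},\qquad g_t=\big(1+\exp z_{e_t}(\theta_t)\big)^{-1}\in(0,1),$$
and all other coefficients zero.

A *timed edge* $(e,t)$ is *present* if $e_t=e$. A *route* for $(e,t)$ is a path joining the ends of $e$ whose edges carry distinct times less than $t$. A route is present if all its timed edges are. It is *short* if its length is less than $D$, and *active* if its length is $D$ and $\kappa_\pi>0$. Let $\rho$ be the fraction of the $D!$ patterns with $\kappa_\pi>0$. Lemma 6 gives the stated properties of $\rho$.

Suppose that no short route for $(e,t)$ is present. Apply Lemma 4 with $M=D+1$. By Lemma 5, a contributing monomial has odd degree and contains a route, so it is exactly a route of length $D$. Since $\alpha>\alpha_{k+1}$, the remainder vanishes, and
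$$z_e(\theta_t)=z_e(\theta_0)+\lambda_n\sum_{P\text{ active, present}}\kappa_{\pi(P)}\prod_{(e_u,u)\in P}g_u+o_{\mathbb P}(1).\tag{7}$$
Here $\lambda_n=\sqrt n\,\varepsilon^D$ grows as a positive power of $n$, because $\alpha<\alpha_k$.

Call $(e,t)$ *unaffected* if $z_e(\theta_t)-z_e(\theta_0)\to0$, and *learned* if $z_e(\theta_t)/\log n\to+\infty$, both in probability. If $(e_u,u)$ is unaffected, then $1/g_u$ is bounded in probability. If it is learned, then $\lambda_ng_u\to0$. All summands in (7) are nonnegative. So when no short route for $(e,t)$ is present:

- If every present active route contains a learned edge, then $(e,t)$ is unaffected.
- If some present active route consists of unaffected edges, then $(e,t)$ is learned.

For $D=1$ there are no short routes. A pair is unaffected until it is first sampled and is learned afterwards. The error tends to $\frac12(1-d^{-2})^T$, which proves the case $k=1$.

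**Truncating the recursion.** Let $D\ge3$. Set $X_0(e,t)=1$. Let $Y_r(e,t)$ count the present active routes for $(e,t)$ all of whose timed edges have $X_r=1$. If no short route for $(e,t)$ is present, set
$$X_{r+1}(e,t)=\mathbf 1[Y_r(e,t)=0].$$
Otherwise set $X_{r+1}(e,t)=0$ when $r+1$ is odd, and $X_{r+1}(e,t)=1$ when $r+1$ is even.

By induction, the two implications above show that $X_r=1$ implies unaffected for odd $r$, and that $X_r=0$ implies learned for even $r$. An unaffected pair has limiting error $1/2$, and a learned pair has limiting error $0$. Average over the finitely many sample sequences, and write $X_r=X_r(e,T)$. This gives
$$\tfrac12\mathbb P(X_{2r+1}=1)\le\liminf_n\mathrm{Err}_n\le\limsup_n\mathrm{Err}_n\le\mathbb P(X_{2r}=1)-\tfrac12\mathbb P(X_{2r+1}=1).\tag{8}$$

**The limit in $d$.** Put $N=d^{1+1/D}$, and define
$$q_0=1,\qquad A_r(\tau)=\int_0^\tau q_r,\qquad q_{r+1}=\exp(-\rho A_r^D).$$

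**Lemma 7.** *Fix $r$. Let $S$ be a set of timed edges with distinct times. Let $(e^1,t^1),\dots,(e^p,t^p)$ be timed edges with distinct pairs, called queries. Suppose that $p$, $|S|$ and all $t^j/N$ are bounded as $d\to\infty$, and that $S$ contains no route of length at most $D$ for any query. Condition on all of $S$ being present. Then the law of $(X_r(e^j,t^j))_{j\le p}$ differs by $o(1)$ from that of independent Bernoulli variables with means $q_r(t^j/N)$, uniformly in $S$ and the queries.*

*Proof.* The case $r=0$ is trivial. Assume the claim for $r$. By passing to subsequences, we may assume that $p$ is fixed and $t^j/N\to\tau_j$.

We compute the mixed factorial moments of the $Y_r(e^j,t^j)$, of orders $w_1,\dots,w_p$. Each is a sum over tuples of distinct active routes, with $w_j$ routes for query $j$. List the routes of a tuple in order. A vertex is *new* if it does not occur in $S$, the queries or an earlier route. A timed edge is new if it does not occur in $S$ or an earlier route. A route is *fresh* if all its $D-1$ inner vertices are new.

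*Tuples with a route that is not fresh.* A route with $a\ge1$ new timed edges has at most $a-1$ new vertices, because both edges at a new vertex are new. Summing the conditional probability of presence over the choices of such a route gives
$$O\big(d^{a-1}(N/d^2)^a\big)=O(d^{a/D-1}).\tag{9}$$
This is $o(1)$ for $a<D$. For $a=D$ it is $O(1)$, and it gains a factor $1/d$ unless the route is fresh. A route with $a=0$ has $O(1)$ choices.

The first route that is not fresh must have $a\ge1$. Otherwise it lies in the union of $S$ and earlier fresh routes. It does not lie in $S$, so it uses an edge of a fresh route. The inner vertices of that fresh route have degree two in the union and are not ends of queries, so the two routes coincide. This is impossible, since routes for one query are distinct and different queries have different pairs.

These tuples therefore contribute $o(1)$. Since $S$ contains no short route, (9) also shows that a query has a present short route with probability $o(1)$.

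*Tuples of fresh routes.* Tuples that repeat a time, or use a time of $S$, have probability zero and form a vanishing fraction of all tuples. For any other tuple, let $S'$ be $S$ together with its routes. We apply the induction hypothesis to $S'$, with the timed edges of these routes as the new queries. Their pairs are distinct.

To check the remaining hypothesis, let $(e',t')$ lie on a fresh route $P$ for query $j$. Suppose that $S'$ contains a route for $(e',t')$ of length at most $D$. Together with $e'$, it forms a cycle of length at most $D+1$. This cycle contains all of $P$, whose inner vertices have degree two. It must therefore consist of $P$ and a copy of $e^j$ with time less than $t'<t^j$. That copy would lie in $S$ and be a route of length one for query $j$, which is excluded.

Given that $S'$ is present, all the new queries thus have $X_r=1$ with probability $\prod q_r(t'/N)+o(1)$, where the product runs over their times.

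Each fresh route has $(1+o(1))d^{D-1}$ choices of vertices and is present with probability $d^{-2D}$. Since $d^{D-1}d^{-2D}=N^{-D}$, the sums over times are Riemann sums. For a route of query $j$, the limit is
$$\int_{[0,\tau_j]^D}\mathbf 1[\kappa_{\pi(u)}>0]\prod_{\ell=1}^Dq_r(u_\ell)\,du=\rho A_r(\tau_j)^D ,$$
because the product is symmetric in the $u_\ell$.

The factorial moment therefore tends to $\prod_j(\rho A_r(\tau_j)^D)^{w_j}$. By the method of moments, the $Y_r(e^j,t^j)$ converge to independent Poisson variables with means $\rho A_r(\tau_j)^D$. They vanish with probabilities $q_{r+1}(\tau_j)$. Short routes have probability $o(1)$, so the claim holds for $r+1$. ∎

**Conclusion.** Lemma 7 with $S=\emptyset$ gives $\mathbb P(X_r(e,T)=1)\to q_r(\tau)$ as $d\to\infty$.

The $A_r$ are Picard iterates for (1), whose right-hand side is Lipschitz on $[0,\infty)$. Hence $A_r\to A$ and $q_r\to q=A'$. Letting $d\to\infty$ and then $r\to\infty$ in (8) proves the stated limit.

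Finally, $A$ is increasing. It is also unbounded, since otherwise $A'$ would be bounded below by a positive constant. So $q=\exp(-\rho A^D)$ decreases from $1$ to $0$. ∎
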